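# Where Does Tracking Become Affordable? The Exact Movement Threshold and Its Critical Window

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with a hard movement budget $S$ receives one subgradient per round and competes with minimizers of path length $P$. Patel (2026) showed that regret is linear when $S/P$ is a small constant and can be sublinear when $S/P\to\infty$. The constant, its dependence on dimension, and the rate above it were left open.

We prove that the threshold is sharp and equals $\chi_d$, the asymptotic competitive ratio of convex body chasing. This constant is $1$ on the line and $\Theta(d)$ in dimension $d$. For $T$ convex $G$-Lipschitz losses on a domain of diameter $D$, minimax regret is $\Theta(GDT)$ at every fixed ratio $S/P<\chi_d$ and $\Theta(GP\log(DT/P))$ at every fixed ratio $S/P>\chi_d$.

On the line, for $P\ge D\sqrt T$, we determine the rate throughout the transition. In particular, it is $\Theta(G\sqrt{DPT\log(DT/P)})$ at $S=P$. The lower bound comes from a random staircase that makes every fast tracker waste movement.

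## 1 Introduction

Dynamic regret compares a learner with a moving comparator. Patel (2026) asks how much movement the learner needs when that comparator is a sequence of minimizers. For $P\ge D$, that paper proves linear regret when $S\le cP$. It also shows that online gradient descent (OGD) achieves
$$O\big(G\sqrt{DPT}+GDT\cdot P/S\big).\tag{1}$$
At any fixed ratio $S/P$, this guarantee is linear in $T$. It therefore does not reveal whether any constant ratio is enough.

A constant ratio is enough, and we identify the critical one. The learner faces two uncertainties:

- It does not know which point consistent with the feedback will be useful later. This is the difficulty in convex body chasing, and it sets the location of the threshold.
- It does not know how far away the minimizer is. This sets the rate above the threshold.

Theorem 1 gives the location and the rates on both sides in every fixed dimension. It shows that neither term of (1) is necessary above the threshold. Theorem 2 resolves the transition itself on the line. The appendices contain the algorithm, related work, limitations, and proofs.

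## 2 Problem Setup

**Protocol.** The domain $\mathcal K\subset\mathbb R^d$ is compact and convex, with nonempty interior and Euclidean diameter $D$. Convex $G$-Lipschitz losses $f_1,\dots,f_T$ and their subgradient oracles are fixed in advance. In round $t$ the learner plays $x_t\in\mathcal K$ and observes only $g_t\in\partial f_t(x_t)$, where $\|g_t\|\le G$.

**Comparator, regret, and budget.** Following Patel's default convention, we require $u_t\in\arg\min_{\mathcal K}f_t$. An instance is *admissible* if $\sum_{t\ge2}\|u_t-u_{t-1}\|\le P$. Put
$$R=\sum_{t=1}^T\big[f_t(x_t)-f_t(u_t)\big],\qquad \mathrm{SC}=\sum_{t=2}^T\|x_t-x_{t-1}\|.$$
The learner knows all the parameters and may randomize. It must satisfy $\mathrm{SC}\le S$ surely, on every loss sequence. Let $\mathcal R(T,P,S)$ be the minimax value of $\mathbb ER$ over admissible instances, and write $L=\ln(DT/P)$.

**Chasing benchmark.** A *chaser* is a deterministic online algorithm that starts at $z_1\in\mathcal K$. It answers each nonempty compact convex request $Q_j\subseteq\mathcal K$ with a point $z_{j+1}\in Q_j$, and its cost is its total movement. Let $\mathrm{OPT}$ be the length of a shortest path visiting the requests in order, with a free starting point. Define
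$$\chi_d=\inf\{c:\ \text{for some chaser and some constant }b,\ \ \mathrm{cost}\le c\,\mathrm{OPT}+b\ \text{ on all sequences}\}.$$
Appendix E.1 shows that this number depends only on $d$.

## 3 The Exact Feasibility Threshold

**Theorem 1 (Sharp threshold).** *Fix $\mathcal K$ and $\rho\ge0$ with $\rho\ne\chi_d$. There is a constant $C$ such that the following hold whenever $CD\le P\le DT/C$.*

1. **(Impossibility.)** *If $\rho<\chi_d$, then $\mathcal R(T,P,\rho P)=\Theta(GDT)$, even if each loss is revealed in full after its round.*
2. **(Achievability and optimality.)** *If $\rho>\chi_d$, then $\mathcal R(T,P,\rho P)=\Theta(GPL)$, and a deterministic learner attains this rate.*

*The constants depend only on $\mathcal K$ and $\rho$. Moreover, $\chi_1=1$ and $cd\le\chi_d\le d$ for a universal $c>0$.*

The estimates on $\chi_d$ follow from Sellke (2020) and Christianson (2026). What is new is that $\chi_d$ is exactly the threshold under gradient feedback, together with the rate above it. Patel's experiments place the transition near $S=P$ in every dimension tested. In the worst case, its location grows linearly with $d$.

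For impossibility, we hold each request of a hard chasing instance for many rounds. For achievability, the obstacle is that a subgradient gives a halfspace passing through the point just played. A chaser standing there has no reason to move. We therefore play the chaser's position plus an offset, called the *probe*. We show that the probe can locate the minimizer while using an arbitrarily small fraction of the movement budget.

## 4 Rates in the Critical Window

Define
$$\varepsilon_*=\sqrt{PL/(DT)}.$$

**Theorem 2 (Critical window on the line).** *There is a universal $C$ with the following property. Let $d=1$, $D\sqrt T\le P\le DT/C$, and $S=(1+\varepsilon)P$ with $|\varepsilon|\le1$. Then, up to universal constant factors,*
$$\mathcal R(T,P,S)\asymp\begin{cases}|\varepsilon|\,GDT,&\varepsilon\le-\varepsilon_*,\\[2pt] G\sqrt{DPTL},&|\varepsilon|\le\varepsilon_*,\\[2pt] GPL/\varepsilon,&\varepsilon\ge\varepsilon_*.\end{cases}$$

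For example, take $G=D=1$ and $P=\sqrt T$, a scaling used in Patel's experiments. Regret has order $T$ at $S=0.99P$, order $T^{3/4}\sqrt{\log T}$ at $S=P$, and order $\sqrt T\log T$ at $S=1.01P$.

A known square wave can be tracked perfectly once $S\ge P$, so the last two regimes need a different adversary. Ours climbs a staircase whose step sizes range over $\Theta(L)$ scales. A learner that catches a step within $n$ rounds overshoots it by a fraction of order $L/n$.

On a monotone staircase, the learner could avoid paying for an overshoot by waiting for the target to catch up. We prevent this by letting the target fall to the bottom at a random time. A learner waiting above the target cannot see the fall, so it must retrace its overshoots. The budget then forces $n\gtrsim L/\varepsilon$.

## A Chasing with a Probe

From now on, rescale so that $G=D=1$. Assume $1\le P\le T/e$. Fix any chaser and a parameter $\theta\in[1/T,1/25]$, and put
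$$\kappa=2(d+L),\qquad\eta=\theta/\kappa.$$
Let $B$ be the unit ball, and let $p\in\mathbb R^d$ have density proportional to $e^{-\kappa\|p\|}$. Start with $W_1(v)=\|v\|$ on $B$. Round $t$ proceeds as follows.

1. Set $F_t(p)=\min_{v\in B}\{W_t(v)+\langle p,v\rangle\}$. The probe is $y_t=\mathbb E_p\nabla F_t(p)$.
2. Let $\tilde x_t=z_t+y_t$, where $z_t$ is the chaser's position. Play $x_t=\Pi_{\mathcal K}(\tilde x_t)$.
3. Set $\tilde g_t=(g_t+\nu_t)/2$, where $\nu_t$ is the unit vector along $\tilde x_t-x_t$, or zero if these points coincide.
4. Give the chaser the request $Q_t=\{u\in\mathcal K:\langle\tilde g_t,u-\tilde x_t\rangle\le0\}$.
5. Update
$$\ell_t(v)=\max_{s\in[\eta,2\eta]}s\langle\tilde g_t,v-y_t\rangle,\qquad W_{t+1}(v)=\min_{v'\in B}\{W_t(v')+\ell_t(v')+\|v-v'\|\}.$$

**Proposition 3 (Reduction to chasing).** *Consider an admissible instance with at most $T$ rounds, and let $M$ be the chaser's cost. Then $u_t\in Q_t$ for every $t$, and*
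$$\mathrm{SC}\le(1+10\theta)M+58\theta P,\qquad R\le\frac{4(d+L)}\theta\,(M+3P).$$

To enforce the budget on every sequence, the learner stops moving permanently if its next move would exceed $S$.

## B Related Work

**Tracking minimizers.** Yang et al. (2016) study regret against minimizers under full, gradient, and noisy feedback. Paes Leme et al. (2021) track a target on the line from signs, with loss proportional to path length up to logarithmic factors. Neither work imposes a movement budget.

**Movement costs and budgets.** Wang et al. (2021) prove a tight $T/S$ rate for static regret under small budgets. Zhao et al. (2023) prove a tight $\sqrt{\lambda T(1+P)}$ rate with movement penalty $\lambda$. Their comparators need not minimize the individual losses, so their lower bounds do not apply here.

**Convex body chasing.** The problem is due to Friedman and Linial (1993). Sellke (2020) gives ratio $d$. Christianson (2026), building on Bubeck et al. (2023), gives an $\Omega(d)$ lower bound. Bubeck et al. (2019) earlier reduced a different dynamic regret problem to chasing.

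**Borrowed ideas.** The probe is a variant of Sellke's functional Steiner point, with exponential smoothing in the manner of Kalai and Vempala (2005). Its analysis uses the idea of losing almost nothing to one distinguished comparator (Kapralov and Panigrahy, 2011; Daniely and Mansour, 2019). Step 3 adapts the constraint reduction of Cutkosky and Orabona (2018).

## C Limitations and Open Problems

**The critical point.** For $d\ge2$ we do not compute $\chi_d$ numerically or determine the rate at $S=\chi_dP$. On the line, Theorem 2 assumes $P\ge D\sqrt T$, and its first two upper bounds use randomization.

**Feedback and computation.** The logarithm in Theorem 1 is due to gradient feedback. With full information, chasing the sets $\arg\min f_t$ gives regret $O(GP)$ above the threshold. We do not bound the running time of our algorithm.

## D Conclusion

Tracking minimizers becomes affordable at the ratio $S/P=\chi_d$, whether the learner sees whole losses or single subgradients. With subgradients, any fixed surplus lowers regret from linear to $\Theta(GP\log(DT/P))$, and no fixed surplus improves that order.

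## E Proof of Theorem 1

### E.1 The constant $\chi_d$

The definition is invariant under translation and scaling, and a chaser for a domain also serves any convex subset. Every domain contains a scaled translate of every other. Hence $\chi_d$ depends only on $d$.

Alternating singleton requests give $\chi_d\ge1$. On the line, let the chaser move from $z$ to the nearest point $z'$ of the request. For every $u$ in the request,
$$|z'-z|=|z-u|-|z'-u|.\tag{2}$$
Telescoping gives $\mathrm{cost}\le\mathrm{OPT}+1$, so $\chi_1=1$.

For closed convex requests in all of $\mathbb R^d$, start at the origin and let $\mathrm{OPT}_0$ be the offline cost from there. We use two known results:

- Some algorithm has $\mathrm{cost}\le d\,\mathrm{OPT}_0$ on all sequences (Sellke, 2020).
- For $d\ge2$, every algorithm has $\sup\mathrm{cost}/\mathrm{OPT}_0\ge c_0d$, where $c_0>0$ is universal (Christianson, 2026, Theorem 1).

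The first gives $\chi_d\le d$. To use the second, take $c>\chi_d$ and a chaser with ratio $c$ on the ball $jB$, where $j\in\mathbb N$. Over sequences ending in $\{0\}$, the quantity $\mathrm{cost}-c\,\mathrm{OPT}$ has a finite supremum. First feed the chaser such a sequence that comes within $1/j$ of the supremum.

Appending any sequence $\sigma$ and then $\{0\}$ raises $\mathrm{OPT}$ by at most $2\,\mathrm{OPT}_0(\sigma)$. The chaser therefore pays at most $2c\,\mathrm{OPT}_0(\sigma)+1/j$ on $\sigma$.

Now intersect general requests with $jB$. For each fixed sequence and all large $j$, the value $\mathrm{OPT}_0$ is unchanged and the chaser's answers stay bounded. A pointwise limit along a nonprincipal ultrafilter is an online algorithm with $\mathrm{cost}\le2c\,\mathrm{OPT}_0$. Thus $\chi_d\ge c_0d/2$.

### E.2 Impossibility

**A hard distribution.** Fix $\rho<c'<c<\chi_d$. A chaser assigns to each finite request sequence a point of its last request. The set of chasers is thus a product of compact convex sets. For each sequence $\sigma$, the function
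$$\Phi_\sigma=\mathrm{cost}(\sigma)-c\,\mathrm{OPT}(\sigma)-(c+1)$$
is continuous and convex on this set.

No chaser makes every $\Phi_\sigma$ nonpositive. By compactness, this is already true for some finite family of sequences. The minimax theorem then gives a distribution on that family under which every chaser satisfies
$$\mathbb E\,\mathrm{cost}\ge c\mu+1,\qquad\mu:=\mathbb E\,\mathrm{OPT}+1.\tag{3}$$
Pad the sequences to a common length $n$ by repeating their last requests.

**From requests to losses.** Given requests $Q_1,\dots,Q_N$, present each loss $\operatorname{dist}(\cdot,Q_j)$ for $\tau=\lfloor T/N\rfloor$ rounds. Repeat the last loss in any leftover rounds. Let $q_j$ be the projection onto $Q_j$ of the learner's best point in block $j$. Then $q_j$ depends only on $Q_1,\dots,Q_j$ and the learner's random seed. The projection distances sum to at most $R/\tau$, so
$$\sum_{j=2}^N\|q_j-q_{j-1}\|\le S+2R/\tau.\tag{4}$$

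**Summing.** Concatenate $m=\lfloor c'P/(c\mu)\rfloor$ independent samples from the hard distribution. Given the seed and the earlier samples, the points $q_j$ form a chaser on the current sample. Dropping its first move saves at most $1$. By (3), the left side of (4) has expectation at least $mc\mu$.

Since $m\le P$, we have $\tau\ge T/(2nP)$. For large $C$,
$$\mathbb ER\ge\frac{T}{4nP}\big((c'-\rho)P-c\mu\big)=\Omega(T).$$

Joining the offline paths gives minimizers of path length at most $\sum_{i=1}^m(\mathrm{OPT}_i+1)$. This sum has mean at most $(c'/c)P$ and variance $O(P)$. It exceeds $P$ with probability $O(1/P)$, and those outcomes contribute $O(T/P)$ to $\mathbb ER$. Some admissible outcome therefore has expected regret $\Omega(T)$. The matching upper bound $R\le T$ is trivial.

### E.3 Achievability

We first prove Proposition 3. Expectations here are over $p$. The argument is unchanged if there are fewer than $T$ rounds.

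**The requests are valid.** Projection gives $\langle\nu_t,x_t-u_t\rangle\ge0$, and $\|g_t\|\le1$ gives $\langle g_t+\nu_t,\tilde x_t-x_t\rangle\ge0$. Hence
$$2\langle\tilde g_t,\tilde x_t-u_t\rangle\ge\langle g_t,x_t-u_t\rangle\ge f_t(x_t)-f_t(u_t)\ge0.\tag{5}$$
In particular, $u_t\in Q_t$.

**One update.** Each $W_t$ is convex and $1$-Lipschitz. Each $F_t$ is concave and $1$-Lipschitz, so $y_t\in B$ and $|\ell_t|\le4\eta$ on $B$. Define
$$\Delta_t(p)=\min_{v\in B}\{W_t(v)+\ell_t(v)+\langle p,v\rangle\}-F_t(p).$$
Let $\varphi(p)=\langle\tilde g_t,\nabla F_t(p)-y_t\rangle$, using the one-sided derivative along $\tilde g_t$ where necessary. By concavity, $\varphi(p+s\tilde g_t)$ is nonincreasing in $s$. Exchanging the minimum over $v$ with the maximum in $\ell_t$ gives
$$\begin{aligned}\Delta_t(p)&=\max_{s\in[\eta,2\eta]}\{F_t(p+s\tilde g_t)-F_t(p)-s\langle\tilde g_t,y_t\rangle\}\\&=\int_0^{2\eta}\varphi_+(p+s\tilde g_t)\,ds-\int_0^\eta\varphi_-(p+s\tilde g_t)\,ds.\end{aligned}$$

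The definition of $y_t$ gives $\mathbb E\varphi_+=\mathbb E\varphi_-=:\beta$. A shift of length at most $2\eta$ changes the density of $p$ by a factor of at most $e^{2\theta}<1.1$. So $\mathbb E\Delta_t\ge(2/1.1-1.1)\eta\beta\ge0.7\eta\beta$, while $\mathbb E|\Delta_t|\le3.3\eta\beta$. Consequently,
$$\mathbb E|\Delta_t|\le5\,\mathbb E\Delta_t.\tag{6}$$

**The tail.** The variable $\kappa\|p\|$ has the Gamma$(d,1)$ law, so $\Pr(\|p\|>s)\le2^de^{-\kappa s/2}$. This implies
$$\Pr(\|p\|>1)\le P/T,\qquad\mathbb E(\|p\|-1)_+\le\frac{2P}{\kappa T}\le2\eta P.$$
For $\|p\|\le1$ we have $F_{t+1}(p)-F_t(p)=\Delta_t(p)$, because $v=v'$ minimizes $\|v-v'\|+\langle p,v\rangle$. For every $p$, both sides are at most $4\eta$ in absolute value. Thus
$$\sum_t\mathbb E|F_{t+1}-F_t-\Delta_t|\le8\eta P.\tag{7}$$
Also $F_1(p)=-(\|p\|-1)_+$, and Jensen's inequality gives $\mathbb EF_{T+1}\le F_{T+1}(0)=\min W_{T+1}$. Telescoping yields
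$$0\le\sum_t\mathbb E\Delta_t\le\min W_{T+1}+10\eta P.\tag{8}$$

Unrolling the recursion for $W_t$ shows that, for all $v_1,\dots,v_T\in B$,
$$\min W_{T+1}\le\|v_1\|+\sum_t\ell_t(v_t)+\sum_{t\ge2}\|v_t-v_{t-1}\|.\tag{9}$$
We apply (9) to two different paths.

**Movement.** Take $v_t=0$. Since $z_{t+1}\in Q_t$, we have $-\langle\tilde g_t,y_t\rangle\le\|z_{t+1}-z_t\|$. Hence $\min W_{T+1}\le2\eta M$. Integration by parts gives
$$y_{t+1}-y_t=\kappa\,\mathbb E\big[(F_{t+1}-F_t)(p)\,p/\|p\|\big].$$
By (6), (7), and (8),
$$\sum_t\|y_{t+1}-y_t\|\le\kappa\big(5(2\eta M+10\eta P)+8\eta P\big)=10\theta M+58\theta P.$$
Projection is nonexpansive, so adding $M$ bounds $\mathrm{SC}$.

**Regret.** Take $v_t=u_t-z_t\in B$. By (5), $\ell_t(v_t)\le-\frac\eta2[f_t(x_t)-f_t(u_t)]$. Then (8) and (9) give
$$0\le1+P+M-\eta R/2+10\eta P.$$
Therefore $R\le2(M+3P)/\eta$, which proves Proposition 3.

If $\rho>\chi_d$, choose a chaser with ratio $c<\rho$. Since $u_t\in Q_t$, its cost satisfies $M\le cP+b$. For a small constant $\theta$ and large $C$, Proposition 3 gives $\mathrm{SC}\le\rho P$ and $R=O(PL)$.

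### E.4 Optimality: the falling staircase

The next proposition, with $\varepsilon=\rho-1>0$, completes the proof of Theorem 1.

**Proposition 4.** *There is a universal $c>0$ with the following property. For every $\bar\varepsilon>0$ there is a $C$ such that, in every dimension, if $C\le P\le T/C$ and $\max\{\varepsilon_*,1/P\}\le\varepsilon\le\bar\varepsilon$, then*
$$\mathcal R(T,P,(1+\varepsilon)P)\ge cPL/\varepsilon.$$

*Proof.* We use losses that depend only on the projection onto a diameter of $\mathcal K$. Projection does not increase movement, so it suffices to treat an interval. Rescale it to $[0,3]$, which multiplies $P$, $S$, and $R$ by $3$. With $H=T/P$ in the new units, we have $\varepsilon^2\ge(\ln H)/(3H)$ and $\varepsilon P\ge1$.

The losses are $|x-u_t|$. The feedback is $+1$ if $x_t\ge u_t$ and $-1$ otherwise. Condition on the learner's seed.

**Parameters.** Put
$$\delta=H^{-1/8},\quad\Lambda=\ln\frac1\delta,\quad k=\Big\lfloor\frac1{4\delta\Lambda}\Big\rfloor,\quad\tau=4\Big\lfloor\frac H{6k}\Big\rfloor,\quad h=k\tau,$$
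$$n=\Big\lfloor\frac\Lambda{40000\,\varepsilon}\Big\rfloor,\qquad\lambda=\frac\Lambda{2n}\ge20000\,\varepsilon.$$
For large $H$ we have $\Lambda,k,n\ge1$ and $k\le H^{1/8}$. Using the lower bound on $\varepsilon$, we also have
$$H/2\le h\le2H/3,\qquad8n^2\le\Lambda h,\qquad n\le\tau/2,\qquad32k^2n\le h.\tag{10}$$

**One phase.** A phase has $3h$ rounds. Draw independent steps $J_1,\dots,J_k\in[\delta,1]$ with $\Pr(J\ge s)=\delta/s$ for $s\in[\delta,1]$. Their mean is $\delta(1+\Lambda)\le2\delta\Lambda$. Define
$$s_0=1,\qquad s_j=s_{j-1}+J_j\mathbf 1\{s_{j-1}\le2\}.$$
Split the first $h$ rounds into $k$ blocks of length $\tau$. The *staircase* $\bar u_t$ equals $s_j$ in block $j$ and equals $s_k$ for $h<t\le2h$.

Independently, draw $\xi$ uniformly from $\{1,\dots,2h\}$. The comparator follows the staircase through round $\xi$ if $\xi\le h$, and through round $2h$ otherwise. It then stays at $0$ for the rest of the phase. In either case its peak is $u_\xi\in[1,3]$.

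Condition on the earlier phases, and let $r$ be the regret in this phase. Let $a_t$ be the trajectory that the learner would follow against $\bar u$ with no fall. Define
$$A=\sum_{t\le2h}|a_t-\bar u_t|,\qquad V=\sum_{t<h}(a_t-a_{t+1})_+.$$
The pair $(a,\bar u)$ is independent of $\xi$. It agrees with $(x,u)$ through round $\xi$, and through round $2h$ when $\xi>h$. Hence
$$\mathbb EA\le2\,\mathbb Er,\qquad\mathbb E|x_\xi-u_\xi|=\frac{\mathbb EA}{2h}\le\frac{\mathbb Er}h.\tag{11}$$

**The learner is slow or it overshoots.** Over the first $n$ rounds of block $j$, let $A_j$ be the sum of $|a_t-s_j|$ and let $O_j$ be the maximum of $(a_t-s_j)_+$. Condition on $J_1,\dots,J_{j-1}$, and suppose $s_{j-1}\le2$.

Let $s_{j-1}+\alpha_i$ be the learner's $i$th position in the block if all earlier feedback in the block is $-1$. The numbers $\alpha_i$ are deterministic. Put
$$m_0=\delta,\qquad m_i=\min\{1,\max(\delta,\alpha_1,\dots,\alpha_i)\}.$$
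If $J_j>m_i$, the error in the $i$th round is at least $J_j-m_i$. Therefore
$$\mathbb EA_j\ge\delta\sum_{i=1}^n\ln(1/m_i).$$

If $m_{i-1}<J_j<m_i$, then $O_j\ge m_i-J_j$. Let $\psi(y)=\int_0^y\min(y',\lambda)\,dy'$, which is convex and increasing. Using $(m_i-s)/s\ge\ln(m_i/s)$ and $s\le1$, we get
$$\mathbb E\min(O_j,\lambda)\ge\sum_{i=1}^n\int_{m_{i-1}}^{m_i}\min(m_i-s,\lambda)\,\frac{\delta\,ds}{s^2}\ge\delta\sum_{i=1}^n\psi\Big(\ln\frac{m_i}{m_{i-1}}\Big).$$

If $m_n\le\sqrt\delta$, the first bound is at least $\delta n\Lambda/2$. Otherwise the logarithms in the second bound sum to at least $\Lambda/2=n\lambda$. By Jensen's inequality, that bound is then at least $\delta n\psi(\lambda)=\delta\Lambda\lambda/4$. In both cases,
$$\frac\lambda{2n}\,\mathbb EA_j+\mathbb E\min(O_j,\lambda)\ge\frac{\delta\Lambda\lambda}4.$$

Markov's inequality gives $\Pr(s_{j-1}\le2)\ge1/2$, and $k\delta\Lambda\ge1/8$. Summing over blocks and using (11),
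$$\frac\lambda n\,\mathbb Er+\mathbb E\sum_j\min(O_j,\lambda)\ge\frac\lambda{64}.\tag{12}$$

**Overshoots must be retraced.** Call block $j$ *blind* if $a_t\ge s_j$ throughout its second half. Let $Z$ count the blind blocks. In a block that is not blind, $a$ moves down by at least $O_j$, because $n\le\tau/2$. So
$$V\ge\sum_j\min(O_j,\lambda)-\lambda Z.$$

For each blind block, $\xi$ lands in its third quarter with probability $\tau/(8h)$. The fall then leaves the feedback unchanged for the rest of the block. The learner keeps following $a$ and loses at least $1$ in each of the last $\tau/4$ rounds. These events are disjoint across blocks, so $\mathbb Er\ge\tau^2\,\mathbb EZ/(32h)$. Combining this with (12) and (10),
$$\mathbb EV\ge\frac\lambda{64}-\lambda\Big(\frac1n+\frac{32k^2}h\Big)\mathbb Er\ge\frac\lambda{64}-\frac{2\lambda}n\,\mathbb Er.\tag{13}$$

**Summing.** Start a fresh independent phase whenever the sum of $2u_\xi$ over completed phases is at most $P-6$. The final sum lies in $(P-6,P]$, so the instance is admissible. There are between $P/12$ and $P/2$ phases, and they fit into $T$ rounds by (10). Hold the comparator at $0$ afterwards.

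Let $e_i$ be the learner's lowest position in the last $h$ rounds of phase $i$, so that $e_i\le r_i/h$. Put $e_0=x_1\le3$. On the line, movement equals net displacement plus twice the downward movement. Between the visits to $e_{i-1}$ and $e_i$, the learner therefore travels at least
$$2x_\xi-e_{i-1}-e_i+2V\mathbf 1\{\xi>h\},$$
where $\xi$ and $V$ belong to phase $i$.

Whether a phase is played depends only on the earlier phases. We may thus sum the conditional estimates (11) and (13), obtaining
$$(1+\varepsilon)P\ge P-9+\frac{\lambda P}{768}-\Big(\frac4h+\frac{2\lambda}n\Big)\mathbb ER.$$
By (10), $4/h\le\lambda/n$. Also $\varepsilon P+9\le10\varepsilon P\le\lambda P/2000$. Hence
$$\mathbb ER\ge\frac{nP}3\Big(\frac1{768}-\frac1{2000}\Big)=\Omega(PL/\varepsilon).$$
Averaging over the seed finishes the proof. ∎

## F Proof of Theorem 2

The assumptions give $\varepsilon_*P\ge T^{1/4}$, which is large when $C$ is large.

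**Lower bounds.** Proposition 4 covers $\varepsilon\ge\varepsilon_*$. Since $\mathcal R$ is nonincreasing in $S$, it also gives $\Omega(PL/\varepsilon_*)=\Omega(\sqrt{PTL})$ for $|\varepsilon|\le\varepsilon_*$.

For $\varepsilon\le-\varepsilon_*$, use Patel's square wave, viewed as $\lfloor P\rfloor+1$ alternating endpoint requests. By (4),
$$R\ge\frac12\Big\lfloor\frac T{\lfloor P\rfloor+1}\Big\rfloor\big(|\varepsilon|P-1\big)=\Omega(|\varepsilon|T).$$

**Upper bound above the window.** Use Proposition 3 with the nearest-point chaser and $\theta=\varepsilon/200$. Then $M\le P+1$, so $\mathrm{SC}\le P+1+78\theta P\le S$ and $R=O(PL/\varepsilon)$.

**Upper bound inside and below the window.** Let $\gamma=\max\{|\varepsilon|,\varepsilon_*\}$. It suffices to obtain expected regret $O(\gamma T)$ with movement at most $(1-\gamma)P$. We may assume $\gamma\le1/32$, since otherwise standing still is enough.

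Split time into $\lfloor P/2\rfloor$ blocks, each of length $O(T/P)$. Run the same algorithm with $\theta=\gamma/70$, but skip some rounds. In a skipped round, the learner stays put and discards the feedback. There are two skipping rules:

- Each block is skipped entirely with probability $32\gamma$, independently of the others. Let $I_i$ indicate this event for block $i$.
- Once the chaser has moved more than $1/\gamma-2$ within a block, the rest of that block is skipped.

We first analyze this process without the budget cutoff. Let $M_i$ and $P_i$ be the movements of the chaser and the comparator in block $i$, where $P_i$ includes the step entering the block. Let $\phi_i\le1$ be their distance at the end of the block, with $\phi_0=|z_1-u_1|$.

By (2) and the second rule,
$$M_i+\phi_i-\phi_{i-1}\le b_i:=\min\{P_i,1/\gamma\}.$$
If $I_i=1$, the left side is also at most $1$. Therefore
$$M\le1+\sum_ib_i-\sum_iY_i,\qquad Y_i=I_i(b_i-1)_+.$$

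The $b_i$ are deterministic, so the $Y_i$ are independent and nonnegative. They satisfy
$$\sum_ib_i-\sum_i\mathbb EY_i\le(1-32\gamma)P+32\gamma\cdot\frac P2=(1-16\gamma)P,\qquad\sum_i\mathbb EY_i^2\le32P.$$
Chernoff's method, with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, gives
$$\Pr\Big(\sum_i(Y_i-\mathbb EY_i)\le-8\gamma P\Big)\le\exp\Big(-\frac{(8\gamma P)^2}{64P}\Big)=e^{-\gamma^2P}\le e^{-L}\le\gamma.$$
Here we used $\gamma^2P\ge P^2L/T\ge L$.

Outside this event, $M\le1+(1-8\gamma)P\le(1-7\gamma)P$. The rounds that are not skipped form an admissible instance, so Proposition 3 gives $\mathrm{SC}\le M+68\theta P\le(1-\gamma)P$. The budget cutoff is therefore triggered with probability at most $\gamma$, and adds at most $\gamma T$ to the expected regret.

The first rule skips $32\gamma T$ rounds in expectation. The second affects at most $(P+1)/(1/\gamma-2)=O(\gamma P)$ blocks, and hence $O(\gamma T)$ rounds. The remaining rounds contribute regret $O(PL/\gamma)$, which is $O(\gamma T)$ because $\gamma\ge\varepsilon_*$. ∎

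## G Extensions

**The $1/S$ term cannot be removed uniformly in dimension.** Let $\mathcal K=\frac12B$, $\rho\ge1$, $k=\lceil256\rho^2\rceil\le d$, and $1\le P\le T/k$. Following Friedman and Linial, request the slices $\{x\in\mathcal K:x^{(j)}=\pm1/(2\sqrt k)\}$ for $j=1,\dots,k$, with independent uniform signs. One point serves all $k$ requests, so $m=\lfloor P\rfloor$ independent repetitions are admissible.

Each request costs an online algorithm at least $1/(2\sqrt k)$ in expectation. The left side of (4) thus has mean at least $(mk-1)/(2\sqrt k)\ge4\rho m$, while $S=\rho P\le2\rho m$. It follows that
$$\mathcal R(T,P,\rho P)\ge\Big\lfloor\frac T{mk}\Big\rfloor\rho m=\Omega(T/\rho).$$

**Unique minimizers do not lower the threshold for deterministic learners.** Take the requests of Appendix E.2, a deterministic learner with gradient feedback, and a small constant $\gamma>0$. In each round, advance through the requests while the current one is within distance $\gamma$ of $x_t$. Then return the gradient at $x_t$ of the distance to the current request.

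Suppose the learner exhausted the requests within $T$ rounds on every admissible outcome. Project its points onto the requests they clear, and finish arbitrarily on the other outcomes. This gives a chaser of expected cost at most $\rho P+2\gamma mn+O(1)$. For small $\gamma$ and large $P$, this contradicts the lower bound $mc\mu$ from Appendix E.2.

So, on some admissible outcome, the learner is farther than $\gamma$ from the current request $Q$ in every round. Let $u$ be the offline path's point in $Q$, and use the loss
$$\max\{\operatorname{dist}(x,Q),\ \tfrac\gamma2\|x-u\|\}.$$
It produces the same feedback, has $u$ as its unique minimizer, and forces $R\ge\gamma T$.
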